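\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Hm}{{\mathcal H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{basicass}{Basic Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp Hausdorff measure law for the end points without Lavrentiev gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(y)=\int_0^1L(s,y,y')\,ds$ be defined on $W^{1,p}([0,1];\R^n)$, with $n\ge2$ and $1<p<\infty$. Suppose that the extended valued Lagrangian $L$ satisfies Mariconda's conditions for the absence of the Lavrentiev gap with one prescribed end point. A gap may still appear when the second end point is prescribed too. We fix the initial point and determine how small the set of final points without gap can be. Its Hausdorff dimension is at least $d_*=n-(n-1)/p$, and this value is attained. More precisely, for a gauge $f$ with growth exponents strictly between $1$ and $n$, this set has infinite $\Hm^f$ measure for every such $L$ if
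\[\int_0^1\Big(\frac{f(r)}{r^{d_*}}\Big)^{\frac p{p+n-1}}\frac{dr}r=+\infty,\]
and otherwise it is $\Hm^f$-null for a suitable non autonomous, non convex $L$. In particular the phenomenon can occur for almost every final point in $\R^n$. For autonomous, convex and coercive Lagrangians the same test is sharp in the weaker sense of Hausdorff content.
\end{abstract}

\section{Introduction}
\subsubsection*{The state of the art}
Let $I=[0,1]$, let $L:I\times\R^n\times\R^n\to[0,+\infty]$ be Borel, and set
\[F(y)=\int_0^1L(s,y(s),y'(s))\,ds,\qquad y\in W^{1,p}(I;\R^n).\]
The {\em Lavrentiev phenomenon} occurs when, for given boundary data, the infimum of $F$ over Lipschitz functions exceeds its infimum over $W^{1,p}$.

The number of prescribed end points matters. Alberti and Serra Cassano \cite{ASC} excluded the phenomenon with {\em one} end point condition for autonomous Lagrangians that are locally bounded at small velocities. Mariconda \cite{M} extended this to products $\Lambda(s,z,v)\Psi(s,z)$, where $\Lambda$ satisfies a Lipschitz condition (S) in time. With {\em two} end point conditions, \cite[Corollary 3.6]{M} requires in addition Hypothesis (U$_\Lambda$), namely that $\Lambda$ be bounded on bounded sets. An example due to Alberti \cite[Example 3.4]{M} shows that some such hypothesis is needed. Other sufficient conditions are given in \cite{M2} under radial convexity, in \cite{CM} for scalar autonomous problems, and in \cite{BBCLM} for scalar problems that are convex in the gradient.

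Alberti's example produces a gap for one boundary datum. The final point is reached in minimal time by a trajectory with unbounded velocity, so that no time is left for slowing down. This looks like a coincidence, and one may hope that (U$_\Lambda$) is superfluous for all but a negligible set of final points. The size of the singular sets of minimizers has been studied in detail (see \cite{CKOPW,Gr}). We know of no published estimate of the size of the set of boundary data for which the two infima agree.

\subsubsection*{The main results}
Let $n\ge2$ and $1<p<\infty$. Fix the initial point, and assume only the hypotheses used in \cite{M} for one end point. Let $\G$ be the set of final points for which there is no phenomenon. We ask:
\begin{enumerate}
\item Does $\G$ contain almost every point, or at least a set of positive measure?
\item If not, how small can $\G$ be?
\end{enumerate}
The answer to Question 1 is negative. The answer to Question 2 is that the least possible Hausdorff dimension of $\G$ is
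\[d_*:=n-\frac{n-1}p,\]
and that the critical case is decided by the integral
\begin{equation}\label{eq:test}
\mathcal I(f):=\int_0^1\Big(\frac{f(r)}{r^{d_*}}\Big)^{\frac p{p+n-1}}\frac{dr}r,
\end{equation}
where $f$ is a gauge in the sense of \S~\ref{sect:gauge}.
\begin{itemize}[leftmargin=*]
\item If $\mathcal I(f)=+\infty$, then $\G$ has infinite $\Hm^f$ measure in every ball, and full $f$-content in every dyadic cube (Theorem~\ref{thm:div}).
\item If $\mathcal I(f)<+\infty$, there is a Lagrangian in the class for which $\Hm^f(\G)=0$. Both infima are finite for every final point (Theorem~\ref{thm:conv}).
\end{itemize}
For $f(r)\sim r^{d_*}(\log1/r)^{-\beta}$, the first case holds exactly when $\beta\le1+(n-1)/p$. These results measure how much of the two end point theorem of \cite{M} survives without (U$_\Lambda$).

The Lagrangian with $\Hm^f(\G)=0$ depends on time and is neither convex nor coercive. Among autonomous, convex and coercive Lagrangians we prove less: if $\mathcal I(f)<+\infty$, the $f$-content of $\G$ in the unit cube can be arbitrarily small.

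\subsubsection*{A word on the proof}
A final point with a gap lies on the boundary of an open sublevel set of the Lipschitz value function. It is the tip of a thin horn, contained in that set, whose axis is a $W^{1,p}$ curve. At each scale either the curve spends much energy or the horn is wide. Balancing the two gives \eqref{eq:test}. We sum over the scales with an integral of Marcinkiewicz type, as Jones and Makarov \cite{JM} do for the area of boundaries of planar domains. We pass to countably many sublevel sets by the large intersection method of Falconer \cite{Fa} (see \cite{Du} for gauges). The number $d_*$ is the one given by the mass transference principle from balls to rectangles \cite{WWX}.

The example sends trajectories along the classical H-tree according to a timetable that cannot be improved, which is Alberti's mechanism. The difficulty is that the tree is dense, so its fast late edges offer shortcuts to the early ones. Removing these edges would lose a set of final points of positive measure. We make them much faster instead. Condition (S) then lets us charge so much for using them ahead of time that no shortcut pays.

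Apart from Theorem~\ref{thm:M} below, the proofs are self-contained.

\section{Notation and Basic assumptions}
\subsection{Basic Assumptions}
Throughout, $n\ge2$ and $1<p<\infty$. We write $B_K$ for the closed ball of radius $K$ centered at $0$, and $B(z,r)$ for an open ball. The Lebesgue measure of $E$ is $|E|$. The letter $C$ denotes constants that may change from line to line.

\begin{basicass}
We say that $L$ is {\bf admissible} if $L(s,z,v)=\Lambda(s,z,v)\Psi(s,z)$, where $\Lambda,\Psi$ are Borel with values in $[0,+\infty]$, the set $\{\Lambda<+\infty\}$ has the form $I\times D_\Lambda$, and the following hold for every $K>0$.
\begin{itemize}
\item[(S)] There are $C,\delta>0$ and $\gamma\in L^1(I)$ such that, for a.e.\ $s\in I$,
\[|\Lambda(s_2,z,v)-\Lambda(s_1,z,v)|\le \big(C\Lambda(s,z,v)+C|v|^p+\gamma(s)\big)|s_2-s_1|\]
for all $s_1,s_2\in I\cap[s-\delta,s+\delta]$ and $(z,v)\in D_\Lambda$ with $z\in B_K$.
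\item[(B$_\Lambda$)] $\Lambda$ is bounded on $I\times B_K\times B_\nu$ for some $\nu>0$.
\item[(H$_\Psi$)] $\Psi$ and $1/\Psi$ are bounded on $I\times B_K$, and $\Psi(\cdot,z)$ is continuous for each $z$.
\end{itemize}
\end{basicass}

\begin{theorem}[{\cite[Theorem 3.1, Claim 1, and Remark 3.2]{M}}]\label{thm:M}
Let $L$ be admissible, and let $y\in W^{1,p}(I;\R^n)$ satisfy $F(y)<+\infty$. There are Lipschitz functions $y_i$ with $y_i(0)=y(0)$, $y_i\to y$ in $W^{1,p}$ and $\limsup_iF(y_i)\le F(y)$.
\end{theorem}

\subsection{The end points without gap}
Fix $X\in\R^n$. For $Y\in\R^n$ set
\[V(Y):=\inf\{F(y):\,y\in W^{1,p}(I;\R^n),\ y(0)=X,\ y(1)=Y\},\]
and let $V_{\Lip}(Y)$ be the same infimum over Lipschitz functions. We study the set
\[\G:=\{Y\in\R^n:\,V(Y)=V_{\Lip}(Y)\}.\]

\subsection{Gauges}\label{sect:gauge}
A {\bf gauge} is a function $f:(0,+\infty)\to(0,+\infty)$, normalized by $f(1)=1$, such that for some $1<d_1\le d_2<n$
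\begin{equation}\label{eq:gauge}
f(r)/r^{d_1}\text{ is nondecreasing},\qquad f(r)/r^{d_2}\text{ is nonincreasing}.
\end{equation}
We denote by $\Hm^f$ the corresponding Hausdorff measure. Dyadic cubes are half-open, and $\ell(P)$ is the side of $P$. The {\bf $f$-content} of $E\subset\R^n$ is
\[\M^f(E):=\inf\Big\{\sum_{P\in\mathcal P}f(\ell(P)):\ \mathcal P\text{ is a cover of }E\text{ by dyadic cubes}\Big\}.\]
Since $f$ is doubling, $\M^f\le C\Hm^f$, and the two have the same null sets. These null sets are Lebesgue negligible.

\subsection{The scales associated with a gauge}
Both proofs use the same sequences. Let $\lambda:=2^{-1/n}$. For $k\ge0$ define a length $r_k$, a time $t_k$ and an energy $\varepsilon_k$ by
\[r_k:=\lambda^k,\qquad t_k^{p-2}f(t_k)=r_k^{p+n-1},\qquad \varepsilon_k:=r_k^p\,t_k^{1-p}.\]
By \eqref{eq:gauge}, $t\mapsto t^{p-2}f(t)$ is an increasing bijection of $(0,+\infty)$. So $t_k$ is well defined, $t_0=1$, and
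\begin{equation}\label{eq:ratio}
\lambda^{\frac{p+n-1}{p-2+d_1}}\le\frac{t_{k+1}}{t_k}\le\lambda^{\frac{p+n-1}{p-2+d_2}}<\lambda .
\end{equation}
In particular $t_k\le r_k$ and $t_k/r_k\to0$. The definitions give
\begin{equation}\label{eq:eps}
\varepsilon_k=r_k^{-n}\,\frac{r_k}{t_k}\,f(t_k)=\Big(\frac{f(t_k)}{t_k^{d_*}}\Big)^{\frac p{p+n-1}}.
\end{equation}
Splitting the integral \eqref{eq:test} at the points $t_k$, we obtain from \eqref{eq:gauge}--\eqref{eq:eps}
\begin{equation}\label{eq:series}
\mathcal I(f)<+\infty\iff\sum_k\varepsilon_k<+\infty.
\end{equation}

\section{The size of the set of end points without gap}
\subsection{Non-occurrence of the phenomenon}
\begin{theorem}[\textbf{Divergence case}]\label{thm:div}
Let $L$ be admissible and $X\in\R^n$. Then $\G$ contains a dense $G_\delta$ set $G$ such that, for every gauge $f$ with $\mathcal I(f)=+\infty$ and every dyadic cube $Q$,
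\[\M^f(G\cap Q)=f(\ell(Q)),\qquad \Hm^f(G\cap Q)=+\infty.\]
\end{theorem}

\begin{remark}
Points with $V=+\infty$ belong to $\G$, but they do not account for the theorem. Indeed the statement is local, and $V_{\Lip}$ is finite near $X$ by (B$_\Lambda$) and (H$_\Psi$).
\end{remark}

\subsection{Examples}
\begin{theorem}[\textbf{Convergence case}]\label{thm:conv}
Let $X=0$, and let $f$ be a gauge with $\mathcal I(f)<+\infty$.
\begin{enumerate}
\item There are a lower semicontinuous admissible Lagrangian $L$, with $\Psi\equiv1$, and a set $\mathcal N\subset\R^n$ with $\Hm^f(\mathcal N)=0$ such that
\[0=V(Y)<V_{\Lip}(Y)\qquad\text{for all }Y\in\R^n\setminus\mathcal N.\]
Moreover $V(Y)$ is attained for these $Y$, the function $V_{\Lip}$ is finite everywhere, and $L(s,z,v)$ is finite whenever $z\notin\mathcal N$.
\item For every $\delta>0$ there is an upper semicontinuous $q:\R^n\to(0,+\infty]$, with $\inf q>0$, such that the admissible Lagrangian
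\[L(z,v)=\begin{cases}|v|^p&\text{if }|v|\le q(z),\\+\infty&\text{otherwise}\end{cases}\]
satisfies $\M^f(\G\cap[0,1)^n)<\delta$.
\end{enumerate}
\end{theorem}

\subsection{The critical dimension}
\begin{corollary}\label{coro}
For every admissible $L$ and every $X$, the set $\G$ has infinite $d_*$-dimensional Hausdorff measure in every ball. For some admissible $L$ and $X=0$ one has $\dim_H\G=d_*<n$, so that the Lavrentiev phenomenon occurs for almost every $Y\in\R^n$.
\end{corollary}
\begin{proof}
We have $1<d_*<n$. For $\beta\in\R$ and $a$ large, a multiple of $r^{d_*}(\log(a+1/r))^{-\beta}$ is therefore a gauge. Its integral \eqref{eq:test} diverges exactly when $\beta\le1+(n-1)/p$. Apply Theorem~\ref{thm:div} with $\beta=0$, and Theorem~\ref{thm:conv} with $\beta>1+(n-1)/p$.
\end{proof}

\begin{remark}
The Lagrangian of Claim 2 is autonomous, lower semicontinuous, convex in $v$ and coercive. Hence, in that class too, $\G$ always has full $f$-content if and only if $\mathcal I(f)=+\infty$. We do not determine the least dimension of $\G$ in that class.
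\end{remark}

\section{Proof of Theorem~\ref{thm:div}}
Let $U\subset\R^n$ be open and let $j\ge1$ be an integer. Denote by $A_j(U)$ the set of points $Y\notin U$ for which there is $y\in W^{1,p}(I;\R^n)$ with
\begin{equation}\label{eq:horn}
y(1)=Y,\qquad\|y'\|_p\le j,\qquad B\big(y(1-\sigma),\sigma/j\big)\subset U\quad\text{for }0<\sigma\le1/j.
\end{equation}
Since $p>1$, a bounded sequence in $W^{1,p}$ has a subsequence that converges weakly and uniformly. Hence $A_j(U)$ is closed.

\begin{lemma}\label{lem:horn}
Let $L$ be admissible and $U_c:=\inte\{V_{\Lip}<c\}$. Every $Y\notin\G$ belongs to $A_j(U_c)$ for some rational $c$ and some $j$.
\end{lemma}
\begin{proof}
Choose $y\in W^{1,p}$ joining $X$ to $Y$, and a rational $c$, with $F(y)<c<V_{\Lip}(Y)$. Then $Y\notin U_c$. Let $K=\|y\|_\infty+2$, and choose $\nu,C>0$ with $L\le C$ on $I\times B_K\times B_\nu$. Take $j\ge\max\{\|y'\|_p,1/\nu\}$ with $F(y)+C/j<c$.

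Let $0<\sigma\le1/j$ and $|Y'-y(1-\sigma)|<\sigma/j$. With $y_i$ as in Theorem~\ref{thm:M}, follow $y_i$ up to time $1-\sigma$, and then move affinely to $Y'$. For large $i$ the last piece lies in $B_K$ and has speed at most $\nu$. As $L\ge0$, we get $V_{\Lip}(Y')\le F(y_i)+C\sigma<c$ for large $i$. Thus \eqref{eq:horn} holds with $U=U_c$.
\end{proof}

\begin{lemma}\label{lem:cover}
Assume $\mathcal I(f)=+\infty$. Let $Q$ be a dyadic cube, and let $\mathcal P$ be a family of disjoint dyadic subcubes of $Q$ that covers $U\cap\inte Q$. If $\sum_{P\in\mathcal P}f(\ell(P))<+\infty$, then $\mathcal P$ covers almost every point of $A_j(U)\cap Q$.
\end{lemma}
\begin{proof}
{\em i) A sum over the scales.} Let $\alpha:=\min\{d_1-1,n-d_2\}>0$ and
\[w_k(u):=\min\{u/t_k,\,t_k/u\}^{\alpha}\qquad(u>0).\]
By \eqref{eq:ratio}, $\sum_kw_k(u)\le C$ for all $u$. By \eqref{eq:gauge},
\begin{equation}\label{eq:weight}
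w_k(u)\frac{f(u)}{f(t_k)}\ge\begin{cases}u/t_k&\text{if }u\ge t_k,\\(u/t_k)^n&\text{if }u\le t_k.\end{cases}
\end{equation}
Let $\mathcal P_k(Y)$ be the family of cubes $P\in\mathcal P$ that meet $B(Y,2r_k)$ and have $\ell(P)\le r_k$. Set
\[J_k(Y):=r_k^{-n}\sum_{P\in\mathcal P_k(Y)}w_k(\ell(P))f(\ell(P)).\]
A given $P$ belongs to $\mathcal P_k(Y)$ for a set of $Y$ of measure at most $(5r_k)^n$. Therefore
\[\int_{\R^n}\sum_kJ_k\le C\sum_{P\in\mathcal P}f(\ell(P))<+\infty,\]
and $\sum_kJ_k(Y)<+\infty$ for a.e.\ $Y$. Also $\sum_P|P|<+\infty$. By the Borel--Cantelli lemma, a.e.\ $Y$ satisfies $\dist(Y,P)\le2\ell(P)$ for only finitely many $P\in\mathcal P$.

Suppose that the lemma fails. Then some $Y\in A_j(U)\cap\inte Q$ has these two properties and lies in the closure of no $P\in\mathcal P$. For large $k$, the ball $B(Y,2r_k)$ lies in $Q$ and meets no cube of $\mathcal P$ with side larger than $r_k$. So $\mathcal P_k(Y)$ covers $U\cap B(Y,2r_k)$.

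Let $y$ satisfy \eqref{eq:horn}. Since $Y\notin U$, we have $|y(1-1/j)-Y|\ge j^{-2}$. For large $k$ there is thus a least $\sigma_k\in(0,1/j]$ with $|y(1-\sigma_k)-Y|=r_k$, and $\sigma_{k+1}<\sigma_k$. From now on we consider only large $k$.

{\em ii) The scales with $\sigma_k\le t_k$.} By H\"older's inequality,
\[\int_{1-\sigma_k}^{1-\sigma_{k+1}}|y'|^p\,ds\ge\frac{(r_k-r_{k+1})^p}{\sigma_k^{p-1}}\ge(1-\lambda)^p\varepsilon_k.\]
The intervals do not overlap, so these $\varepsilon_k$ have a finite sum.

{\em iii) The scales with $\sigma_k>t_k$.} On $[\sigma_k,1/j]$, the function $\sigma\mapsto|y(1-\sigma)-Y|$ takes every value in $[r_k,3r_k/2]$. By \eqref{eq:horn}, $U\cap B(Y,2r_k)$ then contains at least $r_k/(4t_k)$ disjoint balls of radius $t_k/j$, whose centers are at distances $r_k,\ r_k+2t_k,\ r_k+4t_k,\dots$ from $Y$.

Let $\mathfrak m$ be the sum of the uniform probability measures on these balls. A cube of side $u\ge t_k$ meets at most $Cu/t_k$ of the balls. A cube of side $u\le t_k$ has $\mathfrak m$-measure at most $C(u/t_k)^n$. Here $C$ depends only on $n$ and $j$. By \eqref{eq:weight},
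\[\frac{r_k}{4t_k}\le\sum_{P\in\mathcal P_k(Y)}\mathfrak m(P)\le C\,\frac{r_k^nJ_k(Y)}{f(t_k)}.\]
In view of \eqref{eq:eps}, this says that $\varepsilon_k\le CJ_k(Y)$. So these $\varepsilon_k$ have a finite sum too.

Steps {\em ii)} and {\em iii)} give $\sum_k\varepsilon_k<+\infty$, which contradicts \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Enumerate the open sets $\R^n\setminus A_j(U_c)$, with $c$ rational, as $O_1,O_2,\dots$, and let $G:=\bigcap_mO_m$. By Lemma~\ref{lem:horn}, $G\subset\G$.

Suppose that $G\cap Q$ has a dyadic cover $\mathcal P$ with $\sum_{P\in\mathcal P}f(\ell(P))<f(\ell(Q))$. We may assume that its cubes lie in $Q$. Call a dyadic cube $Q'\subseteq Q$ {\em light} if
\[\sum_{P\in\mathcal P,\ P\subseteq Q'}f(\ell(P))<f(\ell(Q')).\]
Call it {\em alive} if every dyadic cube $Q''$ with $Q'\subseteq Q''\subseteq Q$ is light. The cube $Q$ is alive, and no cube of $\mathcal P$ is light.

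{\em Claim. If $Q'$ is alive and $m\ge1$, some alive cube has its closure in $O_m\cap\inte Q'$.}
Otherwise the family $\mathcal P'$ of maximal non-light subcubes of $Q'$ covers $O_m\cap\inte Q'$. These cubes are disjoint, so
\[\sum_{P'\in\mathcal P'}f(\ell(P'))\le\sum_{P\in\mathcal P,\ P\subseteq Q'}f(\ell(P))<f(\ell(Q')).\]
Write $O_m=\R^n\setminus A_j(U_c)$. Since $U_c\subset O_m$, Lemma~\ref{lem:cover} shows that $\mathcal P'$ covers almost all of $Q'$. But $f(\ell(P'))\ge f(\ell(Q'))|P'|/|Q'|$ by \eqref{eq:gauge}. Summing over $\mathcal P'$ gives a contradiction, and the claim follows.

We thus obtain alive cubes $Q_0=Q,Q_1,\dots$ with $\overline{Q_m}\subset O_m\cap\inte Q_{m-1}$. Their common point lies in $G\cap Q$. Every dyadic subcube of $Q$ that contains this point contains some $Q_m$, and so is light. Hence $\mathcal P$ does not cover the point, a contradiction. This proves that $\M^f(G\cap Q)=f(\ell(Q))$. Taking $f(r)=r^{d_*}$, we see that $G$ is dense.

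Finally, splitting $Q$ into $2^{in}$ equal cubes gives
\[C\Hm^f(G\cap Q)\ge2^{in}f(2^{-i}\ell(Q)),\]
which tends to $+\infty$ with $i$ because $d_2<n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}
In this section $\sum_k\varepsilon_k<+\infty$. Fix $\eta\in(0,1]$; any value will do for Claim 1. Set
\[\kappa:=\frac{1+4\sqrt n}\eta,\qquad\nu:=\frac1{8\kappa},\qquad\theta:=1+\frac2{p-1}.\]

\subsection{The tree}
The box of order $0$ is $R_0:=\prod_{i=1}^n[-2\lambda^{i-1},2\lambda^{i-1}]$. It contains $[-1,1]^n$. A box of order $k$ is cut, perpendicularly to its longest side, into two closed halves. These are boxes of order $k+1$, and it is their {\em parent}. Since $\lambda^n=1/2$, a box $R$ of order $k$ is congruent to $r_kR_0$. Its diameter is at most $4\sqrt n\,r_k$.

Let $x_R$ be the center of $R$. The two oriented segments from $x_R$ to the centers of its halves are {\em edges of order $k$}, and have length $r_k$. Their union is the {\em bar} $b(R)$. We shall use two facts about a box $P$ of order $k$.
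\begin{itemize}
\item[(T$_1$)] $\dist(b(P),\partial P)\ge r_k$.
\item[(T$_2$)] The only bars that meet $\inte P$ are those of the boxes contained in $P$ and that of the parent of $P$. The latter ends at $x_P$ and is perpendicular to $b(P)$.
\end{itemize}
The first follows from the side lengths. For the second, note that consecutive cuts have different directions, because $n\ge2$. Hence $b(R)$ lies in the hyperplane that cuts each half of $R$, and misses the interior of all smaller boxes in $R$.

Consequently two different bars meet only when they belong to a box $P$ and to its parent, and then only at $x_P$. The union $\Gamma$ of all the bars is a tree with root $0$.

For $m\ge0$ define the compact sets
\[E_m:=\{z\in R_0:\ \dist(z,b(R))\ge\eta t_k\text{ for every }k\ge m\text{ and every }R\text{ of order }k\}.\]
They increase with $m$. There are $2^k=r_k^{-n}$ bars of order $k$. The $\eta t_k$-neighborhood of each is covered by $Cr_k/(\eta t_k)$ dyadic cubes of side at most $\eta t_k$. By \eqref{eq:gauge} and \eqref{eq:eps},
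\begin{equation}\label{eq:content}
\M^f(R_0\setminus E_m)\le C\eta^{d_1-1}\sum_{k\ge m}\varepsilon_k,
\end{equation}
with $C$ independent of $\eta$ and $m$. Segments are $\Hm^f$-null, since $d_1>1$. Therefore
\[N:=\Gamma\cup\Big(R_0\setminus\bigcup_mE_m\Big)\qquad\text{satisfies}\qquad\Hm^f(N)=0.\]

Let $\mathcal R_m$ be the family of boxes that meet $E_m$ or have order at most $m+1$. Set
\[\Sigma_m:=E_m\cup\bigcup_{R\in\mathcal R_m}b(R),\qquad g_m:=\dist(\cdot,\Sigma_m).\]
The bars in this union accumulate only on $E_m$. So the sets $\Sigma_m$ are compact, and they increase with $m$.

\subsection{The timetable}
Define
\[\rho(z):=\inf\big(\{1\}\cup\{g_m(z):\,m\ge0,\ z\notin\Sigma_m\}\big).\]
The function $\rho$ is positive on $\bigcup_m\Sigma_m=\Gamma\cup\bigcup_mE_m$, and equals $1$ on $\Sigma_0$. For a box $P$ of order $k$ put
\[\mu(P):=\min\{\rho(x_R):\,R\text{ is a box containing }P\},\qquad h(x_P):=t_k\,\mu(P)^\theta.\]
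Extend $h$ to $\Gamma$ affinely on each edge. Then $h(0)=1$. We think of $h(z)$ as the time left when a punctual trajectory passes through $z$.

Let $e$ be an edge of order $k$, from $x_R$ to $x_P$. Its duration is $\Delta_e:=h(x_R)-h(x_P)$, and its velocity is $v_e:=(x_P-x_R)/\Delta_e$. From \eqref{eq:ratio} and $\mu(P)\le\mu(R)$ we get
\begin{equation}\label{eq:speed}
(1-\lambda)t_k\,\mu(R)^\theta\le\Delta_e\le t_k\,\mu(R)^\theta,\qquad|v_e|\ge\frac{r_k}{t_k}\,\mu(R)^{-\theta}\ge1.
\end{equation}
We say that $y$ {\em runs along $e$} at time $s$ if $y(s)\in e$ and $y'(s)=v_e$. Since $r_k/t_k\to+\infty$, a Lipschitz function runs along only finitely many edges.

A sequence of boxes $R_0\supset R_1\supset\cdots$, with $R_k$ of order $k$, defines a {\em branch} $\xi:I\to R_0$. It runs along the edges from $x_{R_k}$ to $x_{R_{k+1}}$, with $h(\xi(s))=1-s$ for $s<1$. Its end point $\xi(1)$ is the common point of the boxes.

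\begin{lemma}\label{lem:branch}
Every $Y\in R_0\setminus N$ is the end point of a branch $\xi\in W^{1,p}(I;\R^n)$.
\end{lemma}
\begin{proof}
Choose nested boxes $R_k\ni Y$, and let $m$ be the least index with $Y\in E_m$. Then $x_{R_k}\in\Sigma_m$ for all $k$. If $m=0$, then $\rho(x_{R_k})=1$. If $m\ge1$, then $Y\notin\Sigma_{m-1}$, and
\[\rho(x_{R_k})\ge\min\{1,g_{m-1}(x_{R_k})\}\to\min\{1,g_{m-1}(Y)\}>0.\]
Each $\rho(x_{R_k})$ is positive, so in both cases $\inf_k\mu(R_k)>0$. By \eqref{eq:speed},
\[\int_0^1|\xi'|^p\,ds\le C\sum_kr_k^pt_k^{1-p}=C\sum_k\varepsilon_k<+\infty,\]
where $C$ depends on the branch.
\end{proof}

The next lemma describes the edges that are not in $\Sigma_m$. Those attached to $\Sigma_m$ lead straight away from it. The others are very fast when they are close to it.

\begin{lemma}\label{lem:outer}
Let $P\notin\mathcal R_m$ and $z\in b(P)$.
\begin{enumerate}[label=\alph*)]
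\item If the parent of $P$ is in $\mathcal R_m$, then $g_m(z)=|z-x_P|$.
\item Otherwise $\mu(P)\le2g_m(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the order of $P$. The box $P$ misses $E_m$, and no box contained in $P$ is in $\mathcal R_m$.

In case a), by (T$_2$), $\Sigma_m\cap\inte P$ is a segment that ends at $x_P$ and is perpendicular to $b(P)$. By (T$_1$), $|z-x_P|\le r_k\le\dist(z,\partial P)$. This gives a).

In case b), $\Sigma_m$ misses $\inte P$, so $g_m\ge r_k$ on $b(P)$. Hence
\[\mu(P)\le\rho(x_P)\le g_m(x_P)\le g_m(z)+r_k\le2g_m(z).\qedhere\]
\end{proof}

Let $S_m$ be the union of the bars of those boxes in $\mathcal R_m$ whose order is at least $m$. It contains all the bars of orders $m$ and $m+1$, and it is disjoint from $E_m$.

\begin{lemma}\label{lem:H}
There is a $\kappa$-Lipschitz function $H_m:\R^n\to\R$ that equals $h$ on $S_m$, vanishes on $E_m$, and is nondecreasing along every edge of order less than $m$.
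\end{lemma}
\begin{proof}
We first show that $h$ is $\kappa$-Lipschitz on $S_m$. Let $x\in b(R)$ and $x'\in b(P)$, where $R,P\in\mathcal R_m$ have orders $k,j$ with $m\le k\le j$. By \eqref{eq:speed}, $h$ is $1$-Lipschitz on each bar. If $R$ is $P$ or its parent, then (T$_2$) gives $|h(x)-h(x')|\le\sqrt2\,|x-x'|$.

Otherwise $|x-x'|\ge r_j$, by (T$_1$) and (T$_2$). If $j\le m+1$, then $t_k\le r_k\le2r_j\le2|x-x'|$. If $j>m+1$, then $P$ contains a point of $E_m$, so
\[\eta t_k\le|x-x'|+4\sqrt n\,r_j\le(1+4\sqrt n)|x-x'|.\]
In both cases $|h(x)-h(x')|\le t_k\le\kappa|x-x'|$.

It follows that
\[H_m(z):=\sup_{x\in S_m}\big(h(x)-\kappa|x-z|\big)^+\]
is a $\kappa$-Lipschitz extension of $h|_{S_m}$. It vanishes on $E_m$, because $\kappa\eta\ge1$.

Let $z$ move along an edge of order less than $m$ that ends at $x_P$. If $P'\ne P$ has order $j\ge m$, this edge misses $\inte P'$ by (T$_2$). So $|x-z|\ge r_j\ge h(x)$ for $x\in b(P')$. Only points $x\in b(P)$ can therefore contribute to $H_m(z)$, and for them $|x-z|$ decreases along the edge.
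\end{proof}

\subsection{The Lagrangian}
With the convention $1/0=+\infty$, define
\[\Lambda(s,z,v):=\begin{cases}
1&\text{if }|v|\le\nu,\\
|1-s-h(z)|\,|v|^p&\text{if }z\in e\text{ and }v=v_e\text{ for some edge }e,\\
(1+|v|^p)/\rho(z)&\text{if }z\notin\Gamma\text{ and }|v|>\nu,\\
+\infty&\text{otherwise}.\end{cases}\]
The cases are disjoint, since $|v_e|\ge1>\nu$. The effective domain does not depend on $s$, and on it
\begin{equation}\label{eq:S}
|\Lambda(s_2,z,v)-\Lambda(s_1,z,v)|\le|v|^p|s_2-s_1|.
\end{equation}

We check that $\Lambda$ is lower semicontinuous. Let $\tilde\rho$ equal $\rho$ off $\Gamma$ and $0$ on $\Gamma$. Then $\Lambda$ is the minimum of $(1+|v|^p)/\tilde\rho(z)$ and of the first two expressions, each extended by $+\infty$. These two are lower semicontinuous; for the second one, note that the compact sets $e\times\{v_e\}$ form a locally finite family. So it suffices that $\tilde\rho$ be upper semicontinuous. This holds for $\rho$, because the sets $\Sigma_m$ are closed. It remains to consider a point $z_0$ on a bar of order $k$. If $z\notin\Gamma$ and $|z-z_0|<\eta t_k$, then $z\notin\Sigma_k$, whence $\rho(z)\le|z-z_0|$, as required.

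Thus $\Lambda$ is admissible. Let $F_\Lambda$ be its functional. The main step is to show that a Lipschitz trajectory of small cost cannot gain time on the timetable.

\begin{lemma}\label{lem:key}
Let $y$ be Lipschitz with $F_\Lambda(y)\le1/8$. Let $m\ge0$ and $\varphi(s):=s+H_m(y(s))$. If $s_1<s_2$ and $y(s_1),y(s_2)\in\Sigma_m$, then $\varphi(s_1)\le\varphi(s_2)$. The inequality is strict if $y(s_2)\in E_m$.
\end{lemma}
\begin{proof}
Write $g(s):=g_m(y(s))$ and $\Lambda(s):=\Lambda(s,y(s),y'(s))$. Almost every time at which $y$ runs along a given edge is a density point of such times. At these times the derivatives of $g$ and $\varphi$ can thus be computed, almost everywhere, from the restrictions of $g_m$ and $H_m$ to the edge.

{\em i) The motions outside $\Sigma_m$.} Let $(a,b)$ be a component of $\{s\in(s_1,s_2):g(s)>0\}$, so that $g(a)=g(b)=0$. Almost every $s\in(a,b)$ is of one of four types.
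\begin{enumerate}
\item $|y'|\le\nu$.
\item $y$ runs along an edge in a bar $b(P)$ as in Lemma~\ref{lem:outer}\,a). Then $g'=|y'|$.
\item $y$ runs along an edge in a bar $b(P)$ as in Lemma~\ref{lem:outer}\,b).
\item $y\notin\Gamma$ and $|y'|>\nu$.
\end{enumerate}
Consider the inequality
\begin{equation}\label{eq:costly}
|y'(s)|\le4g(s)\Lambda(s).
\end{equation}
It holds at times of type 4, because $\rho(y(s))\le g(s)$. At times of type 3, we have $\mu(P)\le\min\{1,2g(s)\}$. Since $\theta\ge1$ and $\theta(p-1)\ge2$, the definition of $h$ and \eqref{eq:speed} give
\[h(y(s))\le2g(s),\qquad|y'(s)|^{p-1}\ge\frac1{4g(s)^2}.\]
This has two consequences. First, there are no times of type 3 near $b$, because $y'$ is bounded and $g(b)=0$. Second, \eqref{eq:costly} holds at those times of type 3 for which $3g(s)\le1-s$, because then $\Lambda(s)\ge g(s)|y'(s)|^p$.

{\em ii) Inequality \eqref{eq:costly} holds at almost all times of types 3 and 4 in $(a,b)$.} Let $c$ be the least number in $[a,b]$ such that this is true in $(c,b)$. By Step {\em i)}, $c<b$. Put $\bar g:=\max_{[c,b]}g$. The length travelled in $(c,b)$ at times of types 3 and 4 is at most $4\bar gF_\Lambda(y)\le\bar g/2$. Now $g(b)=0$, $|g'|\le|y'|$, and $g'\ge0$ at times of type 2. Hence $\bar g\le\nu(b-c)+\bar g/2$, that is,
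\begin{equation}\label{eq:gbar}
\bar g\le2\nu(b-c).
\end{equation}
Thus $3g(c)\le6\nu(b-c)<1-c$, and so $3g(s)<1-s$ near $c$. If $c>a$, Step {\em i)} extends \eqref{eq:costly} to the left of $c$, against the minimality of $c$. Therefore $c=a$.

{\em iii) Each excursion loses time.} Let $l_i$ be the length travelled in $(a,b)$ at times of type $i$. We have $l_1\le\nu(b-a)$. By Step {\em ii)} and \eqref{eq:gbar}, $l_3+l_4\le\nu(b-a)$. Since $\int_a^bg'=0$, also $l_2\le l_1+l_3+l_4$. The total length is thus at most $4\nu(b-a)$, and
\[\varphi(b)-\varphi(a)\ge(1-4\kappa\nu)(b-a)=\frac{b-a}2.\]

{\em iv) The motions in $\Sigma_m$.} By Lemma~\ref{lem:outer}, a bar $b(P)$ with $P\notin\mathcal R_m$ meets $\Sigma_m$ in at most one point. So the times at which $y\in\Sigma_m$ runs along an edge of such a bar are negligible. At almost every other time with $y(s)\in\Sigma_m$, one of the following holds.
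\begin{itemize}
\item $|y'|\le\nu$. Then $\varphi'\ge1-\kappa\nu>0$.
\item $y\notin\Gamma$. Then $y\in E_m$, where $H_m$ vanishes, and $\varphi'=1$.
\item $y$ runs along an edge of order less than $m$. Then $\varphi'\ge1$.
\item $y$ runs along an edge of $S_m$. Then $\varphi'=0$.
\end{itemize}

Since $\varphi$ is Lipschitz, Steps {\em iii)} and {\em iv)} give $\varphi(s_1)\le\varphi(s_2)$. If equality holds, then $y$ runs along edges of $S_m$ at almost every time in $[s_1,s_2]$. Only finitely many edges occur, so $y(s_2)$ lies on one of them. Hence $y(s_2)\notin E_m$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
{\em Proof of Claim 1.} In Steps {\em i)}--{\em iv)} the value functions are those of $\Lambda$.

{\em i) The Sobolev minimum.} Every branch $\xi$ has $F_\Lambda(\xi)=0$. By Lemma~\ref{lem:branch}, $V(Y)=0$ for $Y\in R_0\setminus N$, and this value is attained.

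{\em ii) Cheap trajectories visit edges of successive orders.} Fix $m$. Let $(y_i)$ be Lipschitz functions with $y_i(0)=0$ and $F_\Lambda(y_i)\to0$. We show that, for infinitely many $i$, there are times $0=s_0<s_1<\dots<s_m<1$ such that $y_i(s_k)$ lies on an edge of order $k$.

Let $0<\sigma<1$. Only finitely many edges contain a point where $h\ge\sigma/2$. Therefore
\[|v|^p\le C_\sigma\big(1+\Lambda(s,z,v)\big)\qquad\text{for }s\le1-\sigma.\]
As $p>1$, a subsequence of $(y_i)$ converges locally uniformly on $[0,1)$ to a function $\xi$.

Let $Z:=\{(1-h(z),z):z\in\Gamma\}$. The part of $Z$ in $\{s\le1-\sigma\}$ is a finite tree of segments with root $(0,0)$. Since $|v_e|\ge1$,
\[\Lambda(s,z,v)\ge\min\{1,\dist((s,z),Z)\}.\]
Hence the graph of $\xi$ lies in $Z$. This graph is an injective path that starts at the root. So $\xi$ follows, one after the other, edges $e_0,e_1,\dots$ of orders $0,1,\dots$.

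Let $\tau_k$ be the time at which $\xi$ passes the midpoint of $e_k$, and let $\delta\in(0,1)$. For large $i$ and $1\le k\le m$, there is $s_k$ with $|s_k-\tau_k|<\delta$ at which the integrand of $F_\Lambda(y_i)$ is less than $\delta$. Then $z_k:=y_i(s_k)$ lies in $\Gamma$, and $|1-s_k-h(z_k)|<\delta$. If $\delta$ is small and $i$ is large along the subsequence, the point $(1-h(z_k),z_k)$ of $Z$ is as close as we wish to $(\tau_k,\xi(\tau_k))$. Near the latter point, $Z$ consists of a single segment. Thus $z_k\in e_k$, and the times $s_k$ are ordered as required.

{\em iii) The gap.} Let $Y\in E_m$, and suppose that $V_{\Lip}(Y)=0$. By Step {\em ii)} there is a Lipschitz $y$ from $0$ to $Y$, with $F_\Lambda(y)\le1/8$, that has times $s_0,\dots,s_m$ as above. For $k<m$, both $y(s_k)$ and $y(s_{k+1})$ lie in $S_k$. Apply Lemma~\ref{lem:key} with index $k$ on $[s_k,s_{k+1}]$, and with index $m$ on $[s_m,1]$. We get
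\[1=s_0+h(y(s_0))\le\dots\le s_m+h(y(s_m))<1+H_m(Y)=1.\]
This is absurd. So $V_{\Lip}>0$ on $\bigcup_mE_m$, which contains $R_0\setminus N$.

{\em iv) The gap is finite.} Let $Y\in\inte R_0$. Recall that $|N|=0$. By integration in polar coordinates, for a.e.\ $Y'\in\inte R_0$ the polygon $[0,Y']\cup[Y',Y]$ meets $N$ in a set of length zero. For small $\delta>0$, the part of the polygon in $\Gamma\cup\{\rho<\delta\}$ then has length less than $\nu/2$, and the rest has positive length. Travel the first part at speed $\nu$. Travel the rest at the constant speed that makes the total time equal to $1$. This gives a Lipschitz trajectory in $\inte R_0$, from $0$ to $Y$, along which $\Lambda$ is bounded.

{\em v) From the box to the whole space.} Let $a_i:=2\lambda^{i-1}$ and $\Phi(z):=(a_i\tanh(z_i/a_i))_{i=1}^n$. This is a $1$-Lipschitz diffeomorphism of $\R^n$ onto $\inte R_0$, with $\Phi(0)=0$. Set
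\[L(s,z,v):=\Lambda(s,\Phi(z),D\Phi(z)v),\qquad\mathcal N:=\Phi^{-1}(N).\]
Then $L$ is lower semicontinuous, equals $1$ for $|v|\le\nu$, has an effective domain independent of $s$, and satisfies \eqref{eq:S}. So $L$ is admissible. It is finite when $z\notin\mathcal N$. Also $\Hm^f(\mathcal N)=0$, since $\Phi^{-1}$ is locally Lipschitz.

The map $y\mapsto\Phi\circ y$ is a cost preserving bijection between the Sobolev (resp.\ Lipschitz) trajectories in $\R^n$ and those in $\inte R_0$. A branch that ends in $\inte R_0$ stays in $\inte R_0$, by (T$_1$). Claim 1 now follows from Steps {\em i)}, {\em iii)} and {\em iv)}.

\medskip
{\em Proof of Claim 2.} By \eqref{eq:content}, we may choose $\eta$ so that $\M^f(R_0\setminus E_0)<\delta$. The set $\Sigma_0$ is the disjoint union of $E_0$ and $S_0$. Put $q=+\infty$ on $E_0$ and $q=\nu$ outside $\Sigma_0$. For $z\in S_0$, let $q(z)$ be the largest speed $|v_e|$ among the edges $e$ of $S_0$ that contain $z$. These edges form a locally finite family outside $E_0$, so $q$ is upper semicontinuous.

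Let $Y\in E_0$. The branch of Lemma~\ref{lem:branch} uses only edges of $S_0$, so $V(Y)<+\infty$. Suppose that a Lipschitz $y$ joins $0$ to $Y$ with $F(y)<+\infty$, and let $\varphi(s):=s+H_0(y(s))$. Almost everywhere:
\begin{itemize}
\item $\varphi'\ge1-\kappa\nu>0$ where $y\notin\Sigma_0$;
\item $\varphi'=1$ where $y$ is in $E_0$ or at an end point of an edge;
\item where $y$ is inside an edge $e$ of $S_0$, we have $y'=uv_e$ with $|u|\le1$, and $\varphi'=1-u\ge0$.
\end{itemize}
Since $\varphi(0)=\varphi(1)=1$, the function $y$ must run along edges of $S_0$ at almost every time. Only finitely many edges occur, so $Y\in S_0$, a contradiction. Thus $V_{\Lip}=+\infty$ on $E_0$, and $\G\cap[0,1)^n\subset R_0\setminus E_0$.
\end{proof}

\end{document}
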